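# A Duality-Free Proof That Partition Refinement Solves the Guaranteed Targeted Display Advertising Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turner (2012) plans guaranteed targeted display advertising with a quadratic transportation problem, which he solves by grouping audience segments into blocks and splitting the blocks that contain overallocated segments. His main theorem states that the plan returned by this algorithm is optimal for the ungrouped problem. His proof uses strong duality and an intermediate problem with nonlinear constraints. We prove the same theorem, under the same assumptions (finitely many campaigns and segments, positive expected supplies, and exact solution of each grouped problem), by adding up constraints and expanding one square. We also show that the algorithm stops after at most as many iterations as there are segments, and that it reports infeasibility exactly when no feasible plan exists. The argument follows an averaging pattern known from other aggregation methods.

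*Key words:* guaranteed targeted display advertising, aggregation, partition refinement, quadratic transportation problem

## 1. Introduction

An ad network that sells guaranteed campaigns must decide what share of each audience segment goes to each advertiser. Because targeting requirements overlap, the segments can number in the millions. Turner (2012) handles this with an algorithm called RefinePartitionAndSolve. It solves a small problem over blocks of segments, spreads the solution proportionally within each block, and splits any block in which a segment is overallocated. His Theorem 3, which we regard as the main theorem of that paper, says that the returned plan is optimal for the original problem. It rests on his Theorem 2, which says that the small problem gives a lower bound.

Turner's proof has three parts:

- **A dual problem.** He derives the Lagrangian dual of a quadratic transportation problem with four families of multipliers (his §EC.4).
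- **A transfer of multipliers.** He takes an optimal dual solution of the small problem, whose value equals the primal optimum by strong duality. He then copies it to the individual segments and evaluates the dual objective of the original problem (his §EC.5.1).
- **An intermediate problem.** He shows that the returned plan is feasible for a restriction of the original problem with nonlinear yield constraints, and compares three optimal values (his §6.1 and §EC.5.2).

Our proof needs none of these. We add up a feasible plan within each block. The totals are feasible for the small problem and cost no more than the plan did, because a variance is nonnegative. This gives the lower bound. The returned plan has zero variance within each block, so it attains the bound. The argument uses no multipliers, no optimality conditions, and no outside theorem.

Section 2 credits related work and §3 states the model. The complete proof is in §§4.1–4.3, and §4.4 extends it to other convex objectives.

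## 2. Literature Review

The model, the algorithm, and the statements we reprove are due to Turner (2012); we use the numbering of his manuscript and its e-companion. His is the only earlier proof of the optimality theorem that we know of. Two of our ingredients appear in his paper. He sums constraints over blocks in his Proposition 4, and he applies Jensen's inequality in his Theorem 1, which concerns the problem without supply constraints. Our observation is that applying that inequality to each block–campaign pair, together with the summed constraints, makes the duality argument unnecessary. Quadratic objectives for ad allocation are also studied by Ghosh et al. (2009) and Yang et al. (2010).

Aggregation of transportation problems goes back at least to Balas (1965). Zipkin (1980) bounds the error from aggregating nodes in linear network problems, and Zipkin (1982a) treats convex networks. The idea of giving an aggregate the least cost of any of its disaggregations, which underlies our inequality (2), appears for production models in Zipkin (1982b).

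The general pattern of our proof, in which averaging gives a lower bound and a stopping test makes the bound tight, is also known. The closest instance is Park and Klabjan (2016), who give primal proofs of this kind for least absolute deviation regression and support vector machines. For two-stage stochastic programs, Song and Luedtke (2015) and Ramirez-Pico and Moreno (2020) refine partitions of scenarios; the latter obtain the bound from Jensen's inequality and its tightness from dual conditions. Kothari et al. (2026) sum groups of constraints in column generation and split the groups that contain violations. These papers concern other problems and algorithms. We claim no novelty for the pattern, only for its use to simplify the proof of Turner's theorem.

## 3. The Model

We keep Turner's notation:

- $V$ = a finite nonempty set of viewer types (audience segments)
- $K$ = a finite set of campaigns
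- $V_k$ = the nonempty set of viewer types targeted by campaign $k$
- $K_v$ = the set of campaigns $k$ with $v\in V_k$
- $s_v>0$ = the expected supply of viewer type $v$
- $g_k\ge 0$ = the impression goal of campaign $k$

A *plan* is an array $\mathbf p=(p_{vk})_{k\in K,\,v\in V_k}$, where $p_{vk}$ is the proportion of viewer type $v$ given to campaign $k$. The *load* of $v$ is $\ell_v(\mathbf p):=\sum_{k\in K_v}p_{vk}$, and $v$ is *overallocated* if its load exceeds 1. The original planning problem is

$$
\begin{array}{rlll}
(OPP)\quad\min & f(\mathbf p):=\displaystyle\sum_{k\in K}\sum_{v\in V_k}s_vp_{vk}^2 &&\\
\text{s.t.} & \displaystyle\sum_{v\in V_k}s_vp_{vk}=g_k & \forall k\in K & \text{(impression goals)}\\
& \ell_v(\mathbf p)\le 1 & \forall v\in V & \text{(supply constraints)}\\
& p_{vk}\ge 0 & \forall k\in K,\ v\in V_k & \text{(nonnegativity).}
\end{array}
$$

## 4. Aggregation

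### 4.1. Notation and Definitions

Let $\{V_i\}_{i\in I}$ be any partition of $V$ into nonempty *inventory blocks*. Viewer types in the same block may be targeted by different campaigns. We write:

- $V_{ik}=V_i\cap V_k$
- $I_k=\{i: V_{ik}\neq\varnothing\}$ and $K_i=\{k: V_{ik}\neq\varnothing\}$
- $s_i=\sum_{v\in V_i}s_v$ and $s_{ik}=\sum_{v\in V_{ik}}s_v$

Turner's auxiliary transportation problem, which he denotes $(AUX(1/\mathbf s))$, is

$$
\begin{array}{rlll}
(AUX)\quad\min & F(\mathbf x):=\displaystyle\sum_{k\in K}\sum_{i\in I_k}x_{ik}^2/s_{ik} &&\\
\text{s.t.} & \displaystyle\sum_{i\in I_k}x_{ik}=g_k & \forall k\in K & \text{(impression goals)}\\
& \displaystyle\sum_{k\in K_i}x_{ik}\le s_i & \forall i\in I & \text{(supply constraints)}\\
& 0\le x_{ik}\le s_{ik} & \forall k\in K,\ i\in I_k & \text{(arc bounds).}
\end{array}
$$

Let $z^{OPP}$ and $z^{AUX}$ be the optimal values of the two problems, taken to be $+\infty$ in case of infeasibility. Both feasible sets are compact, so finite optimal values are attained.

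We pass between the problems in two ways:

- The *totals* of a plan $\mathbf p$ are the numbers $x_{ik}=\sum_{v\in V_{ik}}s_vp_{vk}$.
- The *spread* of an array $\mathbf x$ is the plan with $p_{vk}=x_{ik}/s_{ik}$ for all $v\in V_{ik}$. The totals of this plan are $\mathbf x$ again.

Regrouping terms shows that any plan $\mathbf p$ and its totals $\mathbf x$ satisfy

$$
\sum_{i\in I_k}x_{ik}=\sum_{v\in V_k}s_vp_{vk},
\qquad\qquad
\sum_{k\in K_i}x_{ik}=\sum_{v\in V_i}s_v\,\ell_v(\mathbf p). \tag{1}
$$

### 4.2. Fixed Inventory Block Partition

**Theorem 1** (Turner's Theorem 2). *For every inventory block partition, $z^{AUX}\le z^{OPP}$.*

*Proof.* Let $\mathbf p$ be any feasible plan for $(OPP)$, and let $\mathbf x$ be its totals. By (1), $\mathbf x$ meets the impression goals and supply constraints of $(AUX)$. It meets the arc bounds because $0\le p_{vk}\le\ell_v(\mathbf p)\le 1$. For each $k\in K$ and $i\in I_k$, expanding the square gives

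$$
0\;\le\;\sum_{v\in V_{ik}}s_v\Big(p_{vk}-\frac{x_{ik}}{s_{ik}}\Big)^2
\;=\;\sum_{v\in V_{ik}}s_vp_{vk}^2-\frac{x_{ik}^2}{s_{ik}}. \tag{2}
$$

Summing over $k$ and $i$ yields $F(\mathbf x)\le f(\mathbf p)$. Hence $z^{AUX}\le f(\mathbf p)$ for every feasible $\mathbf p$. $\square$

In particular, any feasible plan $\mathbf p$ is within $f(\mathbf p)-z^{AUX}$ of optimal, which is Turner's Corollary 1.

### 4.3. Partition Refinement

**Algorithm 1: RefinePartitionAndSolve** (Turner 2012). Start from the one-block partition, or from any other partition, and repeat:

1. Solve $(AUX)$ for the current partition. If it is infeasible, stop and report infeasibility.
2. Let $\mathbf x$ be an optimal solution and let $\mathbf p$ be its spread.
3. If no viewer type is overallocated by $\mathbf p$, return $\mathbf p$.
4. Otherwise, split each block that contains an overallocated viewer type into its overallocated members and its other members.

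Turner phrases the same steps using *yields* $y_v=\min(1,1/\ell_v(\mathbf p))$, with $y_v=1$ at zero load. His test $y_v<1$ is the test $\ell_v(\mathbf p)>1$. His output is the array of weights $x_{ik}/s_{ik}$, read as the plan $y_vx_{ik}/s_{ik}$. All yields equal 1 at that point, so this plan is the spread returned in Step 3.

**Theorem 2** (main theorem; Turner's Theorem 3). *The plan returned by RefinePartitionAndSolve is optimal for $(OPP)$.*

*Proof.* The returned plan $\mathbf p$ is the spread of an optimal solution $\mathbf x$ of $(AUX)$. It is nonnegative, it meets the impression goals by (1), and it meets the supply constraints by Step 3. So it is feasible for $(OPP)$. For a spread, every squared difference in (2) is zero, so $f(\mathbf p)=F(\mathbf x)$. By Theorem 1,

$$
f(\mathbf p)=F(\mathbf x)=z^{AUX}\le z^{OPP}. \qquad\square
$$

Turner also states, without a formal proof, that the algorithm terminates and detects infeasibility. Both facts follow from the same identities.

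**Proposition 1.** *Started from a partition with $m$ blocks, RefinePartitionAndSolve stops within $|V|-m+1$ iterations. It returns an optimal plan if $(OPP)$ is feasible, and reports infeasibility otherwise.*

*Proof.* For the plan $\mathbf p$ of Step 2, equation (1) and the supply constraints of $(AUX)$ give

$$
\sum_{v\in V_i}s_v\,\ell_v(\mathbf p)\le\sum_{v\in V_i}s_v\qquad\forall i\in I.
$$

So every block contains a viewer type that is not overallocated, and each split in Step 4 produces two nonempty blocks. The number of blocks cannot exceed $|V|$, so Step 4 runs at most $|V|-m$ times. If the algorithm stops in Step 1, then $(OPP)$ is infeasible by Theorem 1. If it stops in Step 3, the returned plan is feasible and optimal by Theorem 2. $\square$

**Example 1.** Consider the instance in Turner's Example 4. Viewer types $v$ and $w$ each have supply 1. Campaign $A$ targets $v$ and has goal $3/4$, and campaign $B$ targets both and has goal 1.

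With a single block, $z^{AUX}=9/16+1/2=17/16$. The spread is $(p_{vA},p_{vB},p_{wB})=(3/4,1/2,1/2)$, which overallocates $v$. After one split the algorithm returns $(3/4,1/4,3/4)$, with cost $19/16$. The gap to the first bound is the sum of squares in (2) for campaign $B$ and the single block: $(1/4-1/2)^2+(3/4-1/2)^2=2/16$.

### 4.4. Other Convex Objectives

Let $h:\mathbb R\to\mathbb R$ be convex, and possibly nondifferentiable. Replace the objectives of $(OPP)$ and $(AUX)$ by

$$
f_h(\mathbf p)=\sum_{k\in K}\sum_{v\in V_k}s_v\,h(p_{vk}),
\qquad
F_h(\mathbf x)=\sum_{k\in K}\sum_{i\in I_k}s_{ik}\,h(x_{ik}/s_{ik}).
$$

**Proposition 2.** *When $f_h$ and $F_h$ replace $f$ and $F$ throughout, including in Step 1 of the algorithm, Theorems 1 and 2 and Proposition 1 remain true.*

*Proof.* Since $h$ is continuous, finite optimal values are still attained. The proofs above use the objectives only through (2) and its equality case, so it suffices to replace that inequality by Jensen's.

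Let $\mathbf p$ have totals $\mathbf x$, fix $k\in K$ and $i\in I_k$, and put $q=x_{ik}/s_{ik}$. By convexity there is a number $c$ such that $h(t)\ge h(q)+c(t-q)$ for all $t$. Set $t=p_{vk}$, multiply by $s_v$, and sum over $v\in V_{ik}$. The linear terms sum to zero, leaving

$$
\sum_{v\in V_{ik}}s_v\,h(p_{vk})\;\ge\; s_{ik}\,h(x_{ik}/s_{ik}). \tag{3}
$$

Equality holds when $\mathbf p$ is the spread of $\mathbf x$. $\square$

Inequality (3) also contains Turner's Theorem 1. With a single block, every plan that meets the impression goals has totals $g_k$. So the equal-proportion plan $p_{vk}=g_k/\sum_{w\in V_k}s_w$ minimizes $f_h$ when the supply constraints are dropped. This is essentially Turner's own argument for that result.

## 5. Conclusions

The optimality of RefinePartitionAndSolve follows from two facts. Taking block totals preserves feasibility and does not raise the cost, while spreading preserves the cost and the impression goals. A spread can therefore fail only by violating a supply constraint, which is exactly what the algorithm tests. Turner's dual argument remains useful when explicit multipliers for $(OPP)$ are wanted, but neither the lower bound nor the optimality theorem requires them.
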